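# Locality and Entropy on Centred State Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Harremoës has stated that if a weakly spectral state space of rank at least three carries a local regret function, then the regret is generated by a multiple of the entropy and the state space is spectral. We show by a four-dimensional example that both conclusions can fail. The original proof takes for granted that the state space is *centred*: the frames that decompose the states can be chosen with a common size and a common barycentre. For finite-dimensional centred state spaces of rank at least three we give a short proof of both conclusions. The added hypothesis is necessary, because a weakly spectral state space is spectral only if it is centred.

## I. Introduction

A regret function measures the loss from acting on a wrong description of a system. It is local if the loss from mixing the true state with a distinguishable alternative does not depend on which alternative is used. The main theorem of Harremoës [1] asserts that, on a weakly spectral state space of rank at least three, locality singles out the entropy and forces spectrality. Versions appear in [2], in [3] for $C^*$-algebras, and in [4] for Jordan algebras.

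The theorem cannot be proved as printed, since Example 12 below contradicts it. The proof in [1] uses that the uniform mixtures of different frames are one and the same state, and this does not follow from the hypotheses. We assume this property and prove both conclusions (Theorem 11). We also show that the conclusions imply the property (Proposition 7), so every case in which the printed conclusions hold is covered.

The long regularity argument of [1] is replaced by the symmetry of second derivatives, and the analytic continuation by a maximum principle. To pass from one frame to the whole state space we use a supporting hyperplane and show that any two pure states are orthogonal to a common third. No result of [1]–[5] is used. Lemma 1 serves only Proposition 7 and Example 12, and none of these three is needed for the theorem.

## II. Geometry of the state space

### A. States, tests and frames

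Throughout, $\mathcal S$ is a finite-dimensional compact convex set with more than one point. Its elements are *states* and its extreme points are *pure states*. We identify $\mathcal S$ with the positive elements of trace 1 in the ordered vector space $V$ that it generates, and we extend affine functions linearly. *Interior* means interior to the positive cone. An element that dominates an interior element is interior.

A *test* is an affine map $\mathcal S\to[0,1]$. As in [6], states $e_1,\dots,e_n$ are *perfectly distinguishable* if there are tests with $\phi_i(e_j)=\delta_{ij}$ that form a measurement, that is, $\sum\phi_i=\mathrm{tr}$. If the states are also pure they form an *$n$-frame*, and we call $\phi_1,\dots,\phi_n$ its tests. The state space is *weakly spectral* if each state is a mixture of some frame.

The remaining notions are those of [1]. Two states are *orthogonal* if they are perfectly distinguishable within the face that they generate. An *orthogonal decomposition* is a mixture of pairwise orthogonal pure states. The state space is *spectral* if any two orthogonal decompositions of the same state have the same non-zero weights, up to order. Its *rank* is the least $r$ such that each state has an orthogonal decomposition with at most $r$ terms.

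### B. Chords with distinguishable endpoints

The next lemma is the classical fact that the affine diameters of a convex body cover it; see [7] and [5, Thm. 1].

**Lemma 1.** *Let $\sigma$ be an interior state, and let $m$ be the largest number such that $\sigma\ge m\pi$ for all states $\pi$. Then $\sigma=m\rho+(1-m)\rho'$ for some perfectly distinguishable states $\rho,\rho'$.*

*Proof.* We have $0<m<1$. By maximality the compact set $\sigma-m\mathcal S$ meets the boundary of the cone, say in $\sigma-m\rho=(1-m)\rho'$. Take a positive functional $\phi$ that vanishes there and has maximum 1 on $\mathcal S$. For every state $\pi$ we have $m\phi(\pi)\le\phi(\sigma)=m\phi(\rho)$, so $\phi(\rho)=1$. ∎

## III. Centred sets

**Definition 2.** The state space is *centred* if there are $n\in\mathbb N$ and $u\in V$ such that each state is a mixture of an $n$-frame with $e_1+\dots+e_n=u$. Such frames are called *complete*.

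**Example 3.** The density operators of a formally real Jordan algebra form a centred set, by the spectral theorem. Here $u$ is the unit and $\phi_i(x)=\mathrm{tr}[e_i\circ x]$.

### A. Eigenvalues

In this subsection $\mathcal S$ is centred. Every state is dominated by $u$, so $u$ is interior. Any $x\in V$ becomes positive when a large multiple of $u$ is added. Hence
$$x=\sum_{i=1}^n\lambda_ie_i,\qquad \lambda_1\ge\dots\ge\lambda_n,$$
for some complete frame, which is said to *diagonalize* $x$. We call $\lambda_i=\phi_i(x)$ the *eigenvalues*, and write $\mathrm{rk}\,x$ for the number that are non-zero. They are non-negative if $x\ge0$, and at most 1 if $x\le u$. A pure state belongs to every frame that diagonalizes it.

The following proof carries over two tools of matrix analysis: Ky Fan's maximum principle [8] and the first-order perturbation formula for eigenvalues. Related majorization and uniqueness results, under other axioms, are in [6] and [9].

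**Lemma 4.** *On a centred state space:*

1. *The eigenvalues of $x$ do not depend on the diagonalizing frame.*
2. *If $x\le y$, then $\lambda_k(x)\le\lambda_k(y)$ for all $k$.*
3. *If $x,y\ge0$, then $\mathrm{rk}(x+y)\le\mathrm{rk}\,x+\mathrm{rk}\,y$.*

*Proof.* If $\psi$ is a test with $\psi(u)=k$, then the numbers $\psi(e_i)$ lie in $[0,1]$ and add up to $k$. Therefore
$$s_k(x):=\lambda_1+\dots+\lambda_k=\max\{\psi(x):\psi\text{ a test},\ \psi(u)=k\},\tag{1}$$
with the maximum attained at $\phi_1+\dots+\phi_k$. This proves part 1.

By (1) the functions $t\mapsto s_k(x+tv)$ are convex, so they are locally Lipschitz and differentiable outside a countable set. Where the derivative exists it equals $\psi(v)$ for any maximizing $\psi$. Thus, for almost all $t$,
$$\frac{d}{dt}\lambda_k(x+tv)=\phi_k(v),\tag{2}$$
where the tests are those of a frame that diagonalizes $x+tv$. Taking $v=y-x\ge0$ proves part 2.

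For part 3 put $a=\mathrm{rk}\,x$ and $b=\mathrm{rk}\,y$. We may assume $0<a+b<n$. For $a<k\le n-b$ we have $\lambda_k(-y)=\lambda_k(x)=0$, so by part 2 the function $\lambda_k$ vanishes on the segment from $-y$ to $x$. By (2) there is a complete frame with $\phi_k(x+y)=0$ for all these $k$. The sum $\psi$ of its other tests satisfies $\psi(u)=a+b$ and $\psi(x+y)=\mathrm{tr}(x+y)$. By (1) the first $a+b$ eigenvalues of $x+y$ exhaust its trace, so the others are zero. ∎

**Lemma 5.** *On a centred state space:*

1. *A face with more than one point contains two members of one complete frame.*
2. *Let $e$ be a pure state and $\phi$ a test with $\phi(e)=\phi(u)=1$. If $y\ge0$ and $\phi(y)=0$, then $y=\sum_{i<n}\lambda_ie_i$ for a complete frame with $e_n=e$. In particular, if also $y\le u$, then $y+e\le u$.*

*Proof.* For part 1, diagonalize a mixed state of the face.

For part 2, diagonalize $y-e=\sum\lambda_ie_i$. Since $y-e\ge-e$, Lemma 4 gives $\lambda_i\ge0$ for $i<n$ and $\lambda_n\ge-1$. The numbers $\phi(e_i)$ form a probability vector and $\sum\lambda_i\phi(e_i)=-1$. Hence $\lambda_n=-1$ and $\phi(e_n)=1$. As $\phi(u)=1$, part 1 shows that the face $\{\phi=1\}$ is a single point. Thus $e_n=e$. ∎

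### B. Spectrality

The proof in [1] compares only decompositions along complete frames, and for these (1) already gives uniqueness. The definition of spectrality allows any orthogonal decomposition, so we treat the general case.

**Proposition 6.** *A centred state space is spectral. The non-zero weights of any orthogonal decomposition of a state are its non-zero eigenvalues.*

*Proof.* We first show that orthogonal pure states $e,f$ satisfy $e+f\le u$. Let $G$ be the face they generate. By Lemma 4 there is a complete frame with $e+f=\lambda_1e_1+\lambda_2e_2$ and $\lambda_1,\lambda_2>0$. Then $e_1,e_2\in G$, and $\phi_3,\dots,\phi_n$ vanish on $G$. Put $P=e_1+e_2$. If $y\le u$ is a sum of states from $G$, then Lemma 5 lets us add $e_3,\dots,e_n$ one at a time without exceeding $u$, so
$$y\le P.\tag{3}$$
In particular $P-e$ and $P-f$ are states, and they lie in $G$ because $P/2$ does.

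Let $\psi$ be a test on $G$ with $\psi(e)=1$ and $\psi(f)=0$. Then
$$1\le1+\psi(P-e)=\psi(P)=\psi(P-f)\le1,$$
so the face $\{\sigma\in G:\psi(\sigma)=1\}$ contains both $e$ and $P-f$. If it contained two members of a complete frame, their sum would equal $P$ by (3) and comparison of traces, giving $\psi(P)=2$. The face is therefore a point, and $e+f=P\le u$.

Now let $\sum_{j\le m}q_jf_j$ be a positive combination of pairwise orthogonal pure states, and let $\phi$ be the test of $f_m$ in some complete frame. For $j<m$ the inequality $f_j+f_m\le u$ gives $\phi(f_j)=0$. By Lemma 5, adding $q_mf_m$ to $\sum_{j<m}q_jf_j$ replaces a zero eigenvalue by $q_m$ and leaves the others unchanged. Induction on $m$ completes the proof. ∎

The converse shows that nothing is lost by restricting attention to centred sets. Its rank 2 case corresponds to [5, Thm. 10], which uses the same extremal chord.

**Proposition 7.** *A state space that is both weakly spectral and spectral is centred.*

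*Proof.* Call a frame *full* if its sum is interior. Every interior state is a mixture of a full frame.

Let $u$ be the sum of a full $n$-frame, and write $u/n=m\rho+(1-m)\rho'$ as in Lemma 1. Decomposing $\rho$ and $\rho'$ along frames, with positive weights, gives an orthogonal decomposition of $u/n$. By spectrality all its weights are $1/n$, so $m\ge1/n$. Thus *the sum of a full frame dominates every state.*

The tests $\psi_j$ of any full $n'$-frame therefore satisfy $\psi_j(u)\ge1$ and $\sum\psi_j(u)=n$. Hence $n'\le n$. By symmetry $n'=n$, and so $\psi_j(u)=1$ for all $j$.

Suppose that two full frames have different sums. On the line through these sums the trace is $n$, and every test of every full frame equals 1. Each interior point of the line is a combination of a full frame, necessarily with all coefficients 1, so it dominates every state. These points form a bounded open interval. Its endpoints also dominate every state and are therefore interior, a contradiction. So all full frames have the same sum $u$.

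Finally, for any state $\sigma$ the interior element $\sigma+u$ is a combination of a full frame. Then so is $\sigma$, with coefficients $\phi_i(\sigma)\ge0$. ∎

## IV. Local regret functions

### A. Entropy on centred sets

As in [1], the *entropy* $H(\sigma)$ is the infimum of $-\sum q_j\ln q_j$ over all decompositions $\sigma=\sum q_jf_j$ into pure states. We recall that Shannon entropy is concave, and that a probability vector which majorizes another has no larger entropy.

**Lemma 8.** *On a centred state space $H=-\sum\lambda_i\ln\lambda_i$, and $H$ is continuous and concave.*

*Proof.* Let $\sigma=\sum q_jf_j$ with $f_j$ pure and $q_1\ge q_2\ge\cdots$, and put $y=\sum_{j\le k}q_jf_j$. Lemma 4 gives $\mathrm{rk}\,y\le k$ and
$$s_k(\sigma)\ge s_k(y)=q_1+\dots+q_k.$$
So the eigenvalues majorize $q$, which proves the formula. The functions $s_k$ are convex on $V$. Hence $\lambda$ is continuous and $(1-t)\lambda(\rho)+t\lambda(\sigma)$ majorizes $\lambda((1-t)\rho+t\sigma)$, which gives concavity. ∎

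### B. Locality

Let $F:\mathcal S\to\mathbb R$ be an optimal expected payoff, that is, a supremum of affine functions. Then $F$ is convex and lower semicontinuous, so it is continuous on each segment. Its *regret function*, in the form given in [3] and [5], is
$$D_F(\rho,\sigma)=F(\rho)-F(\sigma)-\lim_{t\downarrow0}\frac{F(\sigma+t(\rho-\sigma))-F(\sigma)}{t}.\tag{4}$$
Adding an affine function to $F$ does not change $D_F$. Conversely, $D_F$ determines $F$ up to an affine function, as one sees by fixing an interior point $\sigma$ of differentiability.

**Definition 9** ([1]). The regret $D_F$ is *local* if, for each state $\rho$ and each $0<t<1$, the number $D_F(\rho,(1-t)\rho+t\sigma)$ is the same for all $\sigma$ that are perfectly distinguishable from $\rho$.

On a simplex the next lemma is a form of the uniqueness of the logarithmic score. See [10] for the differentiable case, [11] for a version without regularity assumptions, and [12] for Bregman divergences that satisfy sufficiency. We treat the score as the gradient of a homogeneous function, as in [13]. Taking derivatives in the sense of distributions makes it unnecessary to prove smoothness first.

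**Lemma 10.** *Let $D_F$ be local and let $e_1,\dots,e_n$ be a frame with $n\ge3$. Then there are $c\ge0$ and an affine function $g$ such that, for all probability vectors $p$,*
$$F\Big(\sum p_ie_i\Big)=c\sum p_i\ln p_i+g(p).$$

*Proof.* For $x\in(0,\infty)^n$ put $s=\sum x_i$, $\sigma_x=\sum x_ie_i/s$ and $\Phi(x)=sF(\sigma_x)$. The function $\Phi$ is convex and homogeneous of degree one. It is locally Lipschitz, so its gradient exists almost everywhere and is also its distributional gradient. Wherever it exists,
$$\partial_i\Phi(x)=F(e_i)-D_F(e_i,\sigma_x).\tag{5}$$
By locality the right side depends only on $x_i/s$. Hence, as distributions,
$$(\partial_j-\partial_k)\,\partial_i\Phi=0\qquad\text{for distinct }i,j,k.\tag{6}$$
Derivatives commute, so all the mixed derivatives $\partial_i\partial_j\Phi$ with $i\ne j$ equal one distribution $M$. Given $j\ne k$, choose a third index $i$ and apply $\partial_j$ to (6). This gives $\partial_jM=\partial_kM$.

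Differentiating Euler's identity $\sum x_k\partial_k\Phi=\Phi$ with respect to $x_i$, and then with respect to another variable, yields
$$x_i\,\partial_i^2\Phi+(s-x_i)M=0,\qquad M+\sum_kx_k\,\partial_kM=0.$$
Since all $\partial_kM$ agree, the second equation says that $sM$ has zero gradient. So $M=-c/s$ for a constant $c$, and the first equation gives $\partial_i^2\Phi=c/x_i-c/s$. Thus $\Phi$ has the same Hessian as $c\sum x_i\ln(x_i/s)$, and the two differ by an affine function. Convexity gives $c\ge0$, and continuity on segments extends the formula to the boundary of the simplex. ∎

In [1] the regret is defined through optimal actions instead of (4). At a point of differentiability an optimal action agrees on the simplex with the tangent of $F$. So (5), and with it the lemma, holds for that definition too.

**Theorem 11.** *Let $\mathcal S$ be a centred state space of rank at least 3. Then $\mathcal S$ is spectral, and $D_F$ is local if and only if $F+cH$ is affine for some $c\ge0$. Thus the local regret functions are exactly the non-negative multiples of the information divergence $D_{-H}$.*

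*Proof.* Spectrality is Proposition 6. Complete frames give orthogonal decompositions, so $n\ge3$.

Let $D_F$ be local. After subtracting an affine function that supports $F$ at the interior state $u/n$, we have $F\ge0=F(u/n)$. Both $F(\sum p_ie_i)$ and $\sum p_i\ln(np_i)$ then have minimum 0 at the uniform distribution, for every complete frame. This fixes the affine term in Lemma 10, and
$$F\Big(\sum p_ie_i\Big)=c\sum p_i\ln(np_i).\tag{7}$$
So far $c$ may depend on the frame. Each member of the frame has $F(e_i)=c\ln n$.

Let $e$ and $f$ be any pure states. Since $\mathrm{rk}(e+f)\le2<n$, a complete frame that diagonalizes $e+f$ has $\phi_n(e)=\phi_n(f)=0$. By Lemma 5 its last member $e_n$ shares a complete frame with $e$, and also shares one with $f$. Therefore $F(e)=F(e_n)=F(f)$. So $c$ is the same for all complete frames, and by Lemma 8 equation (7) reads $F=c(\ln n-H)$ on all of $\mathcal S$.

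Conversely, let $\rho$ and $\sigma$ be perfectly distinguishable. Their orthogonal decompositions combine into one of $(1-t)\rho+t\sigma$. By Proposition 6 and Lemma 8,
$$H((1-t)\rho+t\sigma)=(1-t)H(\rho)+tH(\sigma)-t\ln t-(1-t)\ln(1-t).$$
Hence $D_{-H}(\rho,(1-t)\rho+t\sigma)=-\ln(1-t)$, whatever $\sigma$ is. ∎

In [1] the function $D_{-H}$ is called a Bregman divergence. This cannot be taken to mean that $H$ is differentiable at all interior states. Take a strictly convex norm on $\mathbb R^2$ whose unit ball has a corner. The pyramid $\{(s,v):s\ge0,\ \|v\|\le1-s\}$ is centred of rank 3, with complete frames $(1,0),(0,w),(0,-w)$ for $\|w\|=1$. Its eigenvalues are $s$ and $(1-s\pm\|v\|)/2$, so $H$ inherits the corner.

### C. A counterexample

The set below is a four-dimensional variant of the triangular pillow of Alfsen and Shultz [14, Thm. 8.87]. It was noted in [6] that the centre of their pillow has two spectra. We add the observation that such a set can carry a strictly convex function with local regret.

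**Example 12.** Let $\Delta$ be the set of probability vectors in $\mathbb R^4$, let $w(p)=(p_1p_2p_3p_4)^{1/4}$, and put
$$\mathcal S=\{(p,z)\in\Delta\times\mathbb R:|z|\le w(p)\},\qquad F(p,z)=\sum p_i\ln p_i+z^2.$$

*Distinguishable pairs.* The function $w$ is smooth and strictly concave inside $\Delta$. It vanishes on the boundary. Along a segment from a boundary point into the interior it grows at least like $t^{3/4}$, so its initial slope is infinite.

Consequently an affine function $\ell(p)+\beta z$ with $\beta\ne0$ has exactly one maximum point and one minimum point on $\mathcal S$. Both are pure, have $z\ne0$, and lie on only one supporting hyperplane. If $\beta=0$ and $\ell$ is not constant, the extrema lie over the boundary of $\Delta$, where $z=0$. A perfectly distinguishable pair is therefore of one of two types:

1. States $(p,0)$ and $(q,0)$, where $p$ and $q$ have disjoint supports.
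2. Two pure states with $z\ne0$, each of which determines the other.

*The hypotheses of [1] hold.* States with $z=0$ are mixtures of the four vertices, which form a frame with tests $p_i$. Boundary states with $z\ne0$ are pure. By Lemma 1 an interior state with $z\ne0$ is a mixture of a distinguishable pair, which must be of type 2. So $\mathcal S$ is weakly spectral. The face $p_4=0$ is a triangle, whose centre requires three pure states, so the rank is at least 3.

For pairs of type 1 we have $D_F(\rho,(1-t)\rho+t\sigma)=-\ln(1-t)$. For pairs of type 2 there is only one choice of $\sigma$. So $D_F$ is local.

*Both conclusions fail.* Let $\bar p$ be the uniform distribution. The state $(\bar p,0)$ is the uniform mixture of the four vertices. It is also the midpoint of the poles $(\bar p,\pm\frac14)$, which form a frame with tests $\frac12\pm2z$. Hence $\mathcal S$ is not spectral.

The entropy vanishes on pure states. If $F+cH$ were affine, $F$ would therefore have the same average over the vertices as over the poles. These averages are $0$ and $\frac1{16}-\ln4$.

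## V. Conclusion

Among weakly spectral state spaces of rank at least three, the two conclusions of [1] hold together precisely on the centred ones. There, spectrality is a geometric fact that does not need locality, and locality identifies the entropy.

The frames in Example 12 have different sizes. If one requires every state to be a mixture of an $n$-frame for one fixed $n\ge3$, it is conceivable that a non-zero local regret function forces the state space to be centred. We have neither proved nor refuted this.

## References

[1] P. Harremoës, "Quantum information on spectral sets," arXiv:1701.06688, 2017.

[2] P. Harremoës, "Maximum entropy and sufficiency," arXiv:1607.02259, 2016.

[3] P. Harremoës, "Divergence and sufficiency for convex optimization," arXiv:1701.01010, 2017.

[4] P. Harremoës, "From thermodynamic sufficiency to information causality," arXiv:2002.02895, 2020.

[5] P. Harremoës, "Entropy on spin factors," arXiv:1707.03222, 2017.

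[6] H. Barnum, J. Barrett, M. Krumm, and M. P. Müller, "Entropy, majorization and thermodynamics in general probabilistic theories," arXiv:1508.03107, 2015.

[7] P. C. Hammer, "Diameters of convex bodies," *Proc. Amer. Math. Soc.*, vol. 5, pp. 304–306, 1954.

[8] K. Fan, "On a theorem of Weyl concerning eigenvalues of linear transformations I," *Proc. Nat. Acad. Sci. USA*, vol. 35, pp. 652–655, 1949.

[9] A. Jenčová and M. Plávala, "On the properties of spectral effect algebras," arXiv:1811.12407, 2018.

[10] E. H. Shuford, A. Albert, and H. E. Massengill, "Admissible probability measurement procedures," *Psychometrika*, vol. 31, pp. 125–145, 1966.

[11] P. Fischer, "On the inequality $\sum p_if(p_i)\ge\sum p_if(q_i)$," *Metrika*, vol. 18, pp. 199–208, 1972.

[12] J. Jiao, T. Courtade, A. No, K. Venkat, and T. Weissman, "Information measures: the curious case of the binary alphabet," *IEEE Trans. Inform. Theory*, vol. 60, pp. 7616–7626, 2014.

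[13] A. P. Dawid, S. Lauritzen, and M. Parry, "Proper local scoring rules on discrete sample spaces," *Ann. Statist.*, vol. 40, pp. 593–608, 2012.

[14] E. M. Alfsen and F. W. Shultz, *Geometry of State Spaces of Operator Algebras*. Birkhäuser, 2003.
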